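\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\SFM}{\textsc{SFM}}

\title{Nearly Linear Approximate Submodular Function Minimization \\
with One Stored Subgradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Axelrod, Liu and Sidford
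(SODA 2020): a submodular function on $n$ elements with values in $[-1,1]$ can be
minimized to additive error $\eps$ with $\Ot(n/\eps^2)$ evaluations. Their
algorithm keeps sampling data structures for a binary hierarchy of past iterates.
Ours keeps one old subgradient $b$, and steps against a one-coordinate estimate of
$2g-b$, where $g$ is the current subgradient. The analysis consists of one
sampling lemma and one potential inequality, and it loses fewer logarithmic
factors.
\end{abstract}

\section{Introduction}

A real function $f$ on the subsets of $[n]=\{1,\dots,n\}$ is \emph{submodular} if
the marginal value $f(i \mid S)=f(S\cup\{i\})-f(S)$ of an element can only drop as
the set grows, i.e.\ $f(i\mid S)\ge f(i \mid S')$ whenever $S\subseteq S'$ and
$i\notin S'$. Submodular function minimization (SFM) asks for a set of smallest
value. The algorithm sees $f$ through an \emph{evaluation oracle}, and its cost is
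the number of calls it makes to that oracle.

This paper concerns approximate SFM, in which $f$ takes values in $[-1,1]$ and an
additive error $\eps$ is allowed. Subgradient descent solves this problem in
$O(n/\eps^2)$ steps, but a subgradient costs $n$ calls. Axelrod, Liu and Sidford
\cite{ALS20} brought the amortized cost of a step down to $\Ot(1)$.\footnote{As in
\cite{ALS20}, $\Ot$ suppresses factors polynomial in $\log n$ and $\log(1/\eps)$.}
We show that most of their machinery becomes unnecessary after a small change to
the direction of descent.

\subsection{Our results}

We prove the main theorem of \cite{ALS20} (their Theorem 1), with explicit
logarithmic factors. We take $n\ge2$ and $\eps\le2$ throughout, since the other
cases are trivial.

\begin{theorem}[Nearly linear approximate SFM]
\label{thm:main}
There is a randomized algorithm that, given $\eps\in(0,2]$ and an evaluation
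oracle for a submodular $f:2^{[n]}\to[-1,1]$, always makes
$O(n\eps^{-2}\log n\log(4/\eps))=\Ot(n/\eps^2)$ oracle calls and outputs a set $S$
with
\[ \E[f(S)]\le\min_{A\subseteq[n]}f(A)+\eps . \]
\end{theorem}

The proof uses no outside results. It also gives error at most $\eps$ with high
probability in $O(n\eps^{-2}\log^2 n)$ calls, and Remark~\ref{rem:log} removes the
factor $\log(4/\eps)$. For comparison, tracking the logarithms in the analysis of
\cite{ALS20} gives $O(n\eps^{-2}\log^5(n/\eps))$. We do not revisit their
extensions to sparse minimizers and to other domains.

\subsection{Previous Work}

Hazan and Kale \cite{HK12} analyzed subgradient descent on the Lov\'asz extension
\cite{Lov83}, which takes $O(n^2/\eps^2)$ calls. Chakrabarty, Lee, Sidford and Wong
\cite{CLSW17} reached $\Ot(n^{5/3}/\eps^2)$. They split a difference of
subgradients into pieces of constant sign and sampled from a piece by binary
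search. We use this idea too, with different pieces. Hamoudi, Rebentrost, Rosmanis
and Santha \cite{HRRS19} reached $\Ot(n^{3/2}/\eps^2)$ by taking all differences
against one stored subgradient, recomputed every $\sqrt n$ steps. Their algorithm
is the closest in shape to ours. The only earlier proof of the nearly linear bound
that we know is that of \cite{ALS20}.

Our other ingredients also have precedents. Comparing subgradients before and after
a set is moved to the front of a permutation is a standard tool in exact SFM
\cite{LSW15,GJS23,EN26}. The quantity $D$ below is a Lov\'asz--Bregman divergence
in the sense of Iyer and Bilmes \cite{IB12}. Refreshing a stored gradient on a coin
flip, and giving it a term in the potential, comes from loopless variance reduction
\cite{HLLM15,KHR20}. Allen-Zhu \cite{All17} cancels sampling variance against a
Bregman divergence for smooth finite sums. Directions of the form ``twice the new
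gradient minus an old one'' appear in reflected gradient methods for Lipschitz
monotone operators; see \cite{MT20}, and \cite{AMC21} for a loopless variant. Our
contribution is the decomposition in Lemma~\ref{lemma:sample}, together with the
observation that the direction $2g-b$ pays for it.

\subsection{Organization}

Section~\ref{sec:overview} explains the idea. Section~\ref{sec:prelim} fixes
notation and proves the two standard facts we need. Section~\ref{sec:sfm} gives the
algorithm and proves Theorem~\ref{thm:main}.

\subsection{Overview}
\label{sec:overview}

The sampler used in \cite{CLSW17,HRRS19,ALS20} estimates the difference of the
subgradients at two points, after preprocessing whose cost is the number of
coordinates in which the points differ. This cost grows as the descent proceeds.
To control it, \cite{ALS20} cuts the trajectory into dyadic time intervals, builds
a sampler for each, amortizes the preprocessing, adds logarithmically many samples
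per step, and sparsifies the sum.

We use a sampler whose cost is a quantity that the descent itself can reduce. Work
in the box $[0,K]^n$ with $K=O(1/\eps)$, and let $S_t=\{i:x_i\ge t\}$ be the level
sets of the current point $x$. Let $b$ be any stored subgradient, and let $g$ be
the subgradient at $\fl{x}$, with ties broken as they were for $b$. Then $g-b$ is a
sum of explicit vectors of constant sign whose $\ell_1$ norms add up to $2D$, where
\[ D=\sum_{t=1}^K \big(f(S_t)-b(S_t)\big). \]
This holds however old $b$ is, so no record of the trajectory is needed.

The difficulty is that $D$ may be of order $K$, which would cost an extra factor
$1/\eps$. But $D$ is a convex function of $\fl x$, and $g-b$ is a subgradient of
it. We therefore descend on the objective \emph{plus} $D$, using
$g+(g-b)=2g-b$. The extra progress pays for the sampling noise. The change of
direction introduces an error $\ip{g-b}{x^*}$ at the optimum $x^*$, and this error
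telescopes if we occasionally replace $b$ by $g$.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} For $v\in\R^n$ and $S\subseteq[n]$, put
$v(S)=\sum_{i\in S}v_i$. The indicator vector of $S$ is $1_S$, and
$e_i=1_{\{i\}}$. Floors of vectors are taken coordinatewise, and $[0]=\emptyset$.
The \emph{prefixes} of a permutation $P=(P_1,\dots,P_n)$ of $[n]$ are the sets
$P[j]=\{P_1,\dots,P_j\}$ for $0\le j\le n$.

\paragraph{Submodular functions.} Replacing $f$ by $(f-f(\emptyset))/2$ and $\eps$
by $\eps/2$, we may assume that $f(\emptyset)=0$ and still $|f|\le1$. We fix a
minimizer $S^*$ of $f$.

\paragraph{Greedy vectors.} The \emph{greedy vector} $g^P\in\R^n$ of a permutation
$P$ has entries $g^P_{P_j}=f(P_j\mid P[j-1])$, and takes $n$ oracle calls to
compute. Greedy vectors are the subgradients of the Lov\'asz extension mentioned
above, but we need only the following two facts about them. The first is due to
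Edmonds \cite{Edm70}, and the second is from \cite{JB11,HK12}.

\begin{lemma}
\label{lemma:greedy}
For every permutation $P$ and set $S$ we have $g^P(S)\le f(S)$, with equality if
$S$ is a prefix of $P$. Moreover, $\|g^P\|_1\le3$.
\end{lemma}
\begin{proof}
By submodularity,
$g^P(S)\le\sum_{j:P_j\in S}f(P_j\mid S\cap P[j-1])=f(S)$, and for a prefix the two
sums agree term by term. If $A$ is the set of positive coordinates of $g^P$, then
$\|g^P\|_1=2g^P(A)-g^P([n])\le2f(A)-f([n])\le3$.
\end{proof}

\section{Submodular Function Minimization with One Stored Subgradient}
\label{sec:sfm}

Let $K=\lceil10/\eps\rceil$. A \emph{state} is a point $x\in[0,K]^n$ together with
a permutation $P$. A state determines
\[
S_t=\{i:x_i\ge t\},\qquad b=g^P,\qquad h(S)=f(S)-b(S),\qquad
D=\sum_{t=1}^Kh(S_t),\qquad W=4(D+1).
\]
The function $h$ is submodular. By Lemma~\ref{lemma:greedy} it is nonnegative and
vanishes on the prefixes of $P$, which include $S_0=[n]$ and $S_{K+1}=\emptyset$.
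In particular $W\ge4$.

Let $Q$ be the permutation that lists the elements by decreasing $\fl{x_i}$,
breaking ties in the order of $P$, and let $g=g^Q$. Each of $S_1,\dots,S_K$ is a
prefix of $Q$. The algorithm will know $b$, but will rarely compute $g$.

\subsection{Sampling the direction}

\begin{lemma}
\label{lemma:sample}
Given the state, the vector $b$ and the values $f(S_1),\dots,f(S_K)$, we can sample
$\bz\in\{0,\pm e_1,\dots,\pm e_n\}$ with $\E[\bz]=(2g-b)/W$ using $O(\log n)$
oracle calls.
\end{lemma}
\begin{proof}
Rename the elements so that $P=(1,\dots,n)$. For $0\le t\le K$, define
$p^t,d^t\in\R^n$ by their prefix sums:
\begin{equation}
\label{eq:prefix}
p^t([i])=h(S_t\cap[i]),\qquad
d^t([i])=h\big(S_{t+1}\cup(S_t\cap[i])\big)-h(S_{t+1}).
\end{equation}
The vector $p^t$ vanishes outside $S_t$. For $i\in S_t$, submodularity gives
\[ p^t_i=h(i\mid S_t\cap[i-1])\ge h(i\mid[i-1])=0. \]
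The vector $d^t$ vanishes outside $S_t\setminus S_{t+1}$. For
$i\in S_t\setminus S_{t+1}$, submodularity gives
\[ d^t_i=h\big(i\mid S_{t+1}\cup(S_t\cap[i-1])\big)\le p^t_i, \]
and $d^t_i=g_i-b_i$ because $S_{t+1}\cup(S_t\cap[i-1])$ is the set of elements
preceding $i$ in $Q$. Thus $p^t\ge0$, $d^t-p^t\le0$ and $\sum_{t=0}^Kd^t=g-b$.
Splitting $b$ into its positive part $b^+\ge0$ and negative part $b^-\le0$, we get
\[ 2g-b=b^++b^-+\sum_{t=0}^K2p^t+\sum_{t=0}^K2(d^t-p^t), \]
where each summand is a nonnegative or a nonpositive vector. Taking $i=n$ in
\eqref{eq:prefix} shows that $\|p^t\|_1=h(S_t)$ and $\|d^t-p^t\|_1=h(S_{t+1})$. So
we know the $\ell_1$ norms of all the summands, and they add up to
$\|b\|_1+4D\le W$.

Pick a summand $v$ with probability $\|v\|_1/W$, and return $0$ with the remaining
probability. Draw $u$ uniformly from $(0,\|v\|_1]$, find the least $i$ with
$|v([i])|\ge u$ by binary search, and return $\mathrm{sign}(v_i)e_i$. By
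\eqref{eq:prefix}, each probe takes at most two oracle calls. Given $v$, the index
$i$ has probability $|v_i|/\|v\|_1$, so $v$ contributes $v/W$ to $\E[\bz]$.
\end{proof}

\subsection{Approximate minimization with nearly linearly many oracle calls}

\begin{algorithm}[ht]
\caption{$\SFM(f,\eps)$. Finds an $\eps$-additive minimizer of $f$ with probability
at least $1/2$.}
\label{algo:sfm}
\begin{algorithmic}[1]
\State $K\gets\lceil10/\eps\rceil$, \ $T\gets100nK^2$, \ $x\gets0$, \
$P\gets(1,\dots,n)$, \ $b\gets g^P$.
\For{$j=1$ to $T$}
  \State Sample $\bz$ by Lemma~\ref{lemma:sample}.
  \State With probability $1/(nW)$, set $P\gets Q$ and recompute $b\gets g^P$.
  \Comment{Refresh} \label{line:refresh}
  \State $x\gets\proj(x-\bz/4)$.
  \Comment{Clip each coordinate to $[0,K]$} \label{line:step}
  \State Leave the loop if there have been more than $T/n$ refreshes.
  \label{line:cap}
\EndFor
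\State \Return the set of least value that has occurred as one of $S_1,\dots,S_K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Algorithm~\ref{algo:sfm}.} In each iteration, $W$ and $Q$
refer to the state at the start of that iteration. The values
$f(S_1),\dots,f(S_K)$ are kept in an array, initially all zero.
Line~\ref{line:step} moves one coordinate by at most $1/4$, so it changes at most
one $S_t$, and one oracle call updates the array. Line~\ref{line:cap} serves only
to bound the number of calls in the worst case.

\paragraph{Analysis of Algorithm~\ref{algo:sfm}.} Call a state \emph{bad} if
$f(S_t)>f(S^*)+\eps$ for every $t\in[K]$. Let $x^*=K\cdot1_{S^*}$, and define the
potential
\[ \Phi=2\|x-x^*\|_2^2+nK\,h(S^*). \]
It is nonnegative. Since $h(S^*)\le4\le K$, it is at most $3nK^2$.

\begin{lemma}
\label{lemma:drift}
An iteration that starts in a bad state decreases $\Phi$ by at least $1/8$ in
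expectation.
\end{lemma}
\begin{proof}
Clipping does not increase the distance to $x^*$, and $\|\bz\|_2\le1$. Hence
line~\ref{line:step} adds at most $\frac18-\ip{\bz}{x-x^*}$ to the first term of
$\Phi$. A refresh replaces $b$ by $g$, which adds $-n\ip{g-b}{x^*}$ to the second
term, and it has probability $1/(nW)$. Therefore
\begin{equation}
\label{eq:drift}
\E[\Delta\Phi]\le\frac18-\frac{\ip{2g-b}{x-x^*}+\ip{g-b}{x^*}}{W}
=\frac18-\frac{\ip{2g-b}{x}-\ip{g}{x^*}}{W}.
\end{equation}
Lemma~\ref{lemma:greedy} gives $\|2g-b\|_1\le9$, $g(S_t)=f(S_t)$ and
$\ip{g}{x^*}\le Kf(S^*)$. The point $\fl x=\sum_{t=1}^K1_{S_t}$ is within $1$ of
$x$ in every coordinate, so
\begin{align*}
\ip{2g-b}{x}-\ip{g}{x^*}
&\ge\sum_{t=1}^K\big(2f(S_t)-b(S_t)\big)-9-Kf(S^*)\\
&=D-9+\sum_{t=1}^K\big(f(S_t)-f(S^*)\big).
\end{align*}
In a bad state the last sum exceeds $K\eps\ge10$, so the right-hand side is at
least $D+1=W/4$. Now \eqref{eq:drift} gives
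$\E[\Delta\Phi]\le\frac18-\frac14=-\frac18$.
\end{proof}

\begin{theorem}
\label{thm:half}
$\SFM(f,\eps)$ always makes $O(n\eps^{-2}\log n)$ oracle calls. With probability at
least $1/2$, it returns a set of value at most $f(S^*)+\eps$.
\end{theorem}
\begin{proof}
The vector $b$ is computed at most $T/n+2$ times, at $n$ calls each. The rest of an
iteration takes $O(\log n)$ calls. The total is $O(T\log n)$.

For correctness, consider the run with line~\ref{line:cap} deleted. Let $\tau$ be
the number of iterations performed before the first state that is not bad, with
$\tau=T$ if all states are bad. Whether $\tau\ge j$ is known at the start of
iteration $j$, and if so that iteration starts in a bad state. By
Lemma~\ref{lemma:drift}, the expected decrease of $\Phi$ over the first $\tau$
iterations is thus at least $\sum_{j=1}^T\Pr[\tau\ge j]/8=\E[\tau]/8$. The decrease
cannot exceed $3nK^2$, so $\E[\tau]\le24nK^2<T/4$. Also, since $W\ge4$, the
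expected number of refreshes is at most $T/(4n)$.

By Markov's inequality and a union bound, with probability at least $1/2$ we have
$\tau<T$ and there are at most $T/n$ refreshes. In that event
line~\ref{line:cap} has no effect and the algorithm visits a state that is not bad,
so its output has value at most $f(S^*)+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\SFM(f,\eps/2)$ independently $\lceil\log_2(4/\eps)\rceil$ times and keep the
best set. Its error is at most $2$, and exceeds $\eps/2$ with probability at most
$\eps/4$. Its expected error is therefore at most $\eps$.
\end{proof}

In the same way, the best of $\lceil c\log_2n\rceil$ runs of $\SFM(f,\eps)$ has
error at most $\eps$ with probability at least $1-n^{-c}$.

\begin{rem}
\label{rem:log}
Theorem~\ref{thm:main} also holds with $O(n\eps^{-2}\log n)$ calls. Put
$\delta_j=2^{j-1}\eps$. For each $j\ge0$ with $\delta_j\le2$, make $2j+1$
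independent runs of $\SFM(f,\delta_j)$, and keep the best set overall. Its expected
error is at most
$\delta_0+\sum_{j\ge0}(\delta_{j+1}-\delta_j)2^{-2j-1}=\eps$. The bound on the
number of calls follows because $\sum_j(2j+1)4^{-j}$ converges.
\end{rem}

\end{document}
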